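# THE LIMITS OF THE SECOND-ORDER DUAL ESTIMATE IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei proved that the weighted least-squares dual estimate of a nondegenerate linear program has second-order error at every interior point near the optimum. We determine how much of this survives for a semidefinite program with a nondegenerate, strictly complementary solution. Let $r,s\ge1$ be the primal and dual ranks, and let there be $r(r+1)/2+k$ constraints. Second order holds if $k=0$ or $s=1$. In all other cases, for almost all constraint matrices, the estimate is exactly of first order if a certain bilinear map $R^k\times R^s\to R^r$ is nonsingular, and fails to converge if it is singular. The convergence criterion is the same for every self-concordant barrier. For $r=s$, convergence holds on a set of positive measure precisely when $k$ is at most the Radon–Hurwitz number of $r$. The estimate is unbounded near every strictly complementary cut solution of the max-cut relaxation on three or more vertices. Finally, if $0<k<rs$ and $s\ge2$, then for almost all constraint matrices no estimate that is linear in the cost has order greater than one throughout a neighborhood of the given cost.

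## § 1. Introduction

At an interior point $x$ of a linear program in standard form, the affine scaling method computes the dual estimate $\bar y=(AD^2A^T)^{-1}AD^2c$, where $D=\operatorname{diag}(x)$. Wei [16, Theorems 2.1 and 2.2] showed that, under nondegeneracy, its error is $O(\|x-x^*\|^2)$ however $x$ approaches the optimum. The nonbasic variables can therefore be recognized by comparing the estimated multipliers with a threshold, and no centrality of $x$ is needed. Both the estimate and the hypotheses make sense for semidefinite programming (SDP), where the threshold test would recognize the rank of the solution. We ask how far the conclusion extends.

The linear case has been studied closely. Dikin proved that $\bar y$ is bounded over all positive weights (see [15]). Tsuchiya and Muramatsu [14] proved its convergence along the iterates, without nondegeneracy, for step fractions up to $2/3$, a bound which is sharp [7]. Finite termination of polynomial methods is due to Ye [17]. In nonlinear programming, least-squares estimates are generally of first order, and the usual second-order estimates use the Hessian of the Lagrangian [5]. For SDP, limits along interior trajectories are studied in [6]. The closest negative result is that of Muramatsu [11], whose affine scaling iterates converge to a nonoptimal point of a nondegenerate problem. That example does not decide whether the estimate is correct near the optimum, and we know of no earlier criterion for this.

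This paper gives a criterion that is exact for almost all constraint matrices, assuming nondegeneracy and strict complementarity. The obstruction is topological, and changing the barrier does not remove it. We also find, for almost all constraint matrices, the best order attainable by any estimate that is linear in the cost. Like Theorems 2.1 and 2.2 of [16], our statements concern all strictly feasible points near the optimum. We do not claim that a particular algorithm visits the bad points, but we determine the sharp exponent of centrality that excludes them.

Section 2 proves the convergence criterion and finds the order of the estimate. Section 3 identifies the ranks that permit convergence and shows that the estimate is often unbounded. Section 4 proves the lower bounds for arbitrary linear estimates and shows that they are attained.

## § 2. Convergence Conditions

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. All matrices carry the trace inner product and the Frobenius norm. Consider the problem

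$$\text{Minimize }\langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0,\tag{2.1}$$

where $(\mathcal AX)_i=\langle A_i,X\rangle$ and $A_1,\dots,A_m\in\mathbb S^n$ are linearly independent. Their span is denoted by $\mathcal M$, and the dual slack of $y$ is $C-\mathcal A^*y$.

We assume that there are optimal solutions $X^*$ and $(y^*,S^*)$ with $X^*S^*=0$, where the ranks $r$ of $X^*$ and $s$ of $S^*$ satisfy $r,s\ge1$ and $r+s=n$. A congruence $X\mapsto KXK^T$, with $C$ and the $A_i$ transformed by $M\mapsto K^{-T}MK^{-1}$, brings the solutions to the following form. We partition all symmetric matrices accordingly:

$$X^*=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad S^*=\begin{bmatrix}0&0\\0&I_s\end{bmatrix},\qquad M=\begin{bmatrix}M_B&M_J\\M_J^T&M_N\end{bmatrix}.\tag{2.2}$$

The standard primal and dual nondegeneracy conditions [3] are:

(P) If $M\in\mathcal M$, $M_B=0$ and $M_J=0$, then $M=0$.

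(D) The map $M\mapsto M_B$ takes $\mathcal M$ onto $\mathbb S^r$.

We call the problem *regular* if all these assumptions hold. Its primal and dual solutions are then unique. Put

$$\mathcal M_0=\{M\in\mathcal M:M_B=0\},\qquad \mathcal E=\{M_J:M\in\mathcal M_0\}\subset R^{r\times s}.\tag{2.3}$$

Both spaces have dimension $k=m-r(r+1)/2$, so $0\le k\le rs$.

For $X\succ0$ let $\langle S,M\rangle_X=\operatorname{tr}(XSXM)$. The dual estimate and its slack are

$$\bar y=\arg\min_y\|C-\mathcal A^*y\|_X,\qquad \bar S=C-\mathcal A^*\bar y.\tag{2.4}$$

For diagonal matrices these are the estimates of [16]. The congruence leaves $\bar y$ unchanged, and it changes distances and $\lambda_{\min}(X)$ by bounded factors.

More generally, let $F$ be any self-concordant barrier for the semidefinite cone. Define $\bar y_F$ and $\bar S_F$ by using the norm $\langle S,F''(X)^{-1}S\rangle^{1/2}$ in (2.4). The choice $F=-\log\det$ gives $\bar y$. By [12, Proposition 2.3.2], the Hessian norm at $X$ of a barrier with parameter $\vartheta$ is within a factor $1+3\vartheta$ of the norm with unit ball $\{\Delta:X\pm\Delta\succeq0\}$. Thus the norms of any two barriers are equivalent uniformly in $X$, and there is a constant $\kappa_F$ with

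$$\|\bar S_F\|_X\le\kappa_F\|S\|_X\qquad\text{for all }S\in S^*+\mathcal M.\tag{2.5}$$

From now on, estimates are evaluated at strictly feasible points $X$ with $\delta=\|X-X^*\|$ small. Implied constants may depend on the problem and on $F$, but not on $X$. An estimate *converges* if it tends to $y^*$ as $\delta\to0$, and it has *order* $\omega$ if its error is $O(\delta^\omega)$.

"Almost every $\mathcal A$" refers to Lebesgue measure on $(\mathbb S^n)^m$. Here $X^*,y^*,S^*$ and $k\in\{0,\dots,rs\}$ are fixed, and we set $b=\mathcal AX^*$ and $C=S^*+\mathcal A^*y^*$.

**Definition.** *A regular problem satisfies condition H if $Zq\ne0$ for every nonzero $Z\in\mathcal E$ and every nonzero $q\in R^s$.*

Condition H is automatic when $k=0$ or $s=1$. The normal equations of (2.4) remain nonsingular at $X^*$ exactly when $k=0$. In linear programming, nondegeneracy implies this nonsingularity. In SDP it does not.

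**Theorem 2.1.** *Let the problem be regular, and let $F$ be any self-concordant barrier.*

(a) *If condition H holds, then $\bar y_F$ converges.*

(b) *Suppose that*

$$M_Jq=0,\quad q^TM_Nq\ne0\qquad\text{for some }M\in\mathcal M_0,\ q\in R^s.\tag{2.6}$$

*Then for every $\varepsilon>0$, every neighborhood of $X^*$ contains a strictly feasible point at which $\bar S_F$ has fewer than $s$ eigenvalues greater than $\varepsilon$. In particular, $\bar y_F$ does not converge.*

(c) *For almost every $\mathcal A$, the problem is regular and either condition H or (2.6) holds.*

**Theorem 2.2.** *Let the problem be regular.*

(a) *If $k=0$ or $s=1$, then $\|\bar y-y^*\|=O(\delta^2)$.*

(b) *If $k\ge1$, $s\ge2$ and condition H holds, then $\|\bar y-y^*\|$ is $O(\delta)$ but not $o(\delta)$.*

(c) *In all cases $\|\bar y-y^*\|=O(\delta^2/\lambda_{\min}(X))$. If (2.6) holds, then for each $\theta\in(1,2]$ there is a strictly feasible curve tending to $X^*$ on which $\lambda_{\min}(X)=\Theta(\delta^\theta)$ and $\|\bar y-y^*\|=\Theta(\delta^{2-\theta})$.*

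Thus, under (2.6), the restriction $\lambda_{\min}(X)=\Omega(\delta^\theta)$ guarantees convergence of $\bar y$ precisely when $\theta<2$.

The proofs use the coordinates $(P,U,\Lambda)$ defined near $X^*$ by

$$X=T\begin{bmatrix}P&0\\0&\Lambda\end{bmatrix}T^T=\begin{bmatrix}P&PU\\U^TP&U^TPU+\Lambda\end{bmatrix},\qquad T=\begin{bmatrix}I&0\\U^T&I\end{bmatrix}.\tag{2.7}$$

This is a smooth change of variables, so $\delta=\Theta(\|P-I\|+\|U\|+\|\Lambda\|)$. We have $X\succ0$ exactly when $\Lambda\succ0$, and then $\lambda_{\min}(X)=\Theta(\lambda_{\min}(\Lambda))$. Write $\lambda=\lambda_{\max}(\Lambda)=O(\delta)$.

For $M\in\mathbb S^n$ put $\tilde M=T^TMT=M+O(\delta\|M\|)$. Its blocks are

$$\tilde M_B=M_B+M_JU^T+UM_J^T+UM_NU^T,\qquad \tilde M_J=M_J+UM_N,\qquad \tilde M_N=M_N.$$

For $M=S^*$ they are $UU^T$, $U$ and $I$. Substitution of (2.7) gives

$$\langle S,M\rangle_X=\langle P\tilde S_BP,\tilde M_B\rangle+2\langle P\tilde S_J\Lambda,\tilde M_J\rangle+\langle\Lambda S_N\Lambda,M_N\rangle,\tag{2.8}$$

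and the constraint $\mathcal AX=b$ becomes

$$\langle M_B,P-I\rangle+2\langle M_J,PU\rangle+\langle M_N,U^TPU+\Lambda\rangle=0\qquad(M\in\mathcal M).\tag{2.9}$$

By (D), the map $M\mapsto\tilde M_B$ has a right inverse $R_U:\mathbb S^r\to\mathcal M$ that is bounded uniformly for small $U$. Let $\mathcal M_U=\{M\in\mathcal M:\tilde M_B=0\}$, and define

$$\pi(S)=S-R_U(\tilde S_B).\tag{2.10}$$

Then $\pi(S)\in S+\mathcal M$, and the $B$ block of $T^T\pi(S)T$ is zero. If $S_B=0$, then $\pi(S)=S+O(\delta\|S\|)$.

Six lemmas prepare the proofs.

**Lemma 2.3.** *For almost every $\mathcal A$ the problem is regular, and $\mathcal M_0$ has a basis with $J$ blocks $Z_1,\dots,Z_k$ and $N$ blocks $N_1,\dots,N_k$ such that the following holds. A Borel set of tuples $(Z_i,N_i)_{i\le k}$ is null if and only if the corresponding set of $\mathcal A$ is null.*

*Proof.* Let $d=r(r+1)/2$. The $B$ blocks of $A_1,\dots,A_d$ almost always form a basis of $\mathbb S^r$. Subtract from $A_{d+i}$ the combination of $A_1,\dots,A_d$ that has the same $B$ block, and call the remaining blocks $Z_i,N_i$. When $A_1,\dots,A_d$ and all $B$ blocks are fixed, this is a translation of the other entries. Fubini's theorem gives the assertion on null sets. The problem is regular when the $Z_i$ are independent, which holds almost everywhere because $k\le rs$. ∎

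**Lemma 2.4.** *For all small $V\in\mathcal E^\perp$ and small $\Lambda\succ0$ there is a strictly feasible point $X(V,\Lambda)$, with last coordinate $\Lambda$, for which*

$$P-I=O(\|V\|+\|\Lambda\|),\qquad U=V+O(\|V\|^2+\|\Lambda\|).$$

*Proof.* Put $U=V+Z$ with $Z\in\mathcal E$, and regard (2.9) as $m$ equations in the $m$ unknowns $(P,Z)$. The homogeneous linearization at $X^*$ is $\langle M_B,\dot P\rangle+2\langle M_J,\dot Z\rangle=0$ for all $M\in\mathcal M$. Taking $M\in\mathcal M_0$ gives $\dot Z=0$, and then (D) gives $\dot P=0$. The implicit function theorem yields a solution with $P-I$ and $Z$ of size $O(\|V\|+\|\Lambda\|)$.

Now use in (2.9) the matrix $M\in\mathcal M_0$ with $M_J=Z$, whose norm is $O(\|Z\|)$ by (P). Since $\langle Z,V\rangle=0$, we get $\|Z\|^2=O\big(\|Z\|(\|V\|^2+\|\Lambda\|)\big)$. ∎

**Lemma 2.5.** *Under condition H, every $M\in\mathcal M$ satisfies*

$$\lambda\|M\|^2=O\big(\|\tilde M_B\|^2+\|\tilde M_J\Lambda^{1/2}\|^2\big)=O(\|M\|_X^2).$$

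*Proof.* By (P), condition H and compactness, $\|M_B\|^2+\|M_Jq\|^2\ge c\|M\|^2$ for some $c>0$ and all unit vectors $q$. For small $\delta$ the same holds with $\tilde M$ on the left and $c/2$ on the right. Take for $q$ a leading eigenvector of $\Lambda$, so that $\Lambda\succeq\lambda qq^T$. This gives the first bound. The second follows from (2.8). ∎

For an $s\times p$ matrix $Q$ with orthonormal columns, let

$$\mathcal S(Q)=\{S\in S^*+\mathcal M:\ S_B=0,\ S_JQ=0,\ Q^TS_NQ=0\}.\tag{2.11}$$

These are the slacks whose quadratic form vanishes on $R^r\oplus\operatorname{range}Q$.

**Lemma 2.6.** *Suppose that $\mathcal S(Q)\ne\emptyset$, and let $S=\bar S_F$ be evaluated at $X(0,tQQ^T+t^3I)$. As $t\downarrow0$, the blocks $\tilde S_B$, $\tilde S_JQ$ and $Q^TS_NQ$ tend to zero. In particular, every finite limit point of $\bar S_F$ on this curve lies in $\mathcal S(Q)$.*

*Proof.* Here $\delta=O(t)$. Take $S^0\in\mathcal S(Q)$ and put $Y=\pi(S^0)=S^0+O(t)$. Then $\tilde Y_B=0$, $\tilde Y_JQ=O(t)$ and $Q^TY_NQ=O(t)$. Expanding (2.8), every symmetric matrix $M$ satisfies

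$$\|M\|_X^2=\Theta\big(\|\tilde M_B\|^2+t\|\tilde M_JQ\|^2+t^3\|\tilde M_J\|^2+t^2\|Q^TM_NQ\|^2+t^4\|M_NQ\|^2+t^6\|M_N\|^2\big).$$

Thus $\|Y\|_X^2=O(t^3)$, and (2.5) gives $\|S\|_X^2=O(t^3)$. The same expansion shows that the three blocks of $S$ have squared norms $O(t^3)$, $O(t^2)$ and $O(t)$. The last assertion follows because $T\to I$. ∎

For the estimate (2.4), write $E=\bar S-S^*=\mathcal A^*(y^*-\bar y)$, so that $\|E\|=\Theta(\|\bar y-y^*\|)$. Decompose it as $E=E'+E''$, where $E'=\pi(E)\in\mathcal M_U$.

**Lemma 2.7.** *We have $\|E''\|=O(\delta^2+\delta\|E'\|)$, and*

$$2\langle P(U+\tilde E_J)\Lambda,\tilde M_J\rangle+\langle\Lambda(I+E_N)\Lambda,M_N\rangle=0\qquad(M\in\mathcal M_U).\tag{2.12}$$

*Proof.* The normal equations are $\langle S^*+E,M\rangle_X=0$ for $M\in\mathcal M$. For $M\in\mathcal M_U$ they reduce to (2.12).

Next take $M=E''=R_U(\tilde E_B)$, and put $a=\|\tilde E_B\|$, so that $\|E''\|=O(a)$. In (2.8) the term $\langle P\tilde E_BP,\tilde E_B\rangle$ is at least $a^2/2$. All other terms are $O\big(a(\delta^2+\delta\|E\|)\big)$. Hence $\|E''\|=O(\delta^2+\delta\|E'\|+\delta\|E''\|)$, and the last term can be absorbed. ∎

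Call $\mathcal E$ *split* if $Z\Sigma\in\mathcal E$ for all $Z\in\mathcal E$ and all $\Sigma\in\mathbb S^s$.

**Lemma 2.8.** (a) *If $\mathcal E$ is not split, there is a $V\in\mathcal E^\perp$ such that $VW\notin\mathcal E^\perp$ for positive definite matrices $W$ arbitrarily close to $I$.*

(b) *If $k\ge1$, $s\ge2$ and condition H holds, then $\mathcal E$ is not split.*

(c) *If $0<k<rs$ and $s\ge2$, then for almost every $\mathcal A$ the space $\mathcal E$ is not split.*

*Proof.* (a) Right multiplication by a symmetric $\Sigma$ is self-adjoint. If it does not preserve $\mathcal E$, it does not preserve $\mathcal E^\perp$. Choose $V\in\mathcal E^\perp$ with $V\Sigma\notin\mathcal E^\perp$, and take $W=I+\varepsilon\Sigma$.

(b) If $Z\in\mathcal E$ and $Zq\ne0$, then $Zqq^T$ is nonzero and has a nontrivial kernel. By condition H it is not in $\mathcal E$.

(c) Let $Z_1,\dots,Z_k$ be the first $k$ matrix units, listed column by column. More of them lie in the first column than in the last. If $\Sigma$ interchanges these two columns, then $Z_1,\dots,Z_k,Z_i\Sigma$ are independent for some $i$. This independence is the nonvanishing of a polynomial, so it holds for almost all tuples. Apply Lemma 2.3. ∎

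**Proof of Theorem 2.1.** (a) Put $Y=\pi(S^*)=S^*-R_U(UU^T)=S^*+O(\delta^2)$. Then $\tilde Y_B=0$ and $\tilde Y_J=O(\delta)$, so $\|Y\|_X^2=O(\lambda\delta^2+\lambda^2)=O(\lambda\delta)$. By (2.5), the matrix $\bar S_F-Y\in\mathcal M$ satisfies the same bound. Lemma 2.5 gives $\|\bar S_F-Y\|^2=O(\delta)$, and so $\bar S_F\to S^*$.

(b) Scale $q$ and $M$ in (2.6) so that $\|q\|=1$ and $q^TM_Nq=-1$. Then $S^*+M\in\mathcal S(q)$. On the curve of Lemma 2.6, the quadratic form of $\bar S_F$ tends to zero uniformly on the unit sphere of the subspace $T(R^r\oplus Rq)$. This subspace has dimension $r+1$. Hence, for small $t$, at most $s-1$ eigenvalues exceed $\varepsilon$.

(c) Use Lemma 2.3. Fix independent $Z_1,\dots,Z_k$ for which condition H fails, and choose nonzero $w,q$ with $\sum w_iZ_iq=0$. Then (2.6) holds unless $(N_1,\dots,N_k)$ lies in the hyperplane $\sum w_iq^TN_iq=0$. The exceptional set is semialgebraic, hence Borel, and it is null by Fubini's theorem. ∎

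**Proof of Theorem 2.2.** We first show that condition H implies $E=O(\delta)$. Put $z=\|E'\|$ and $h=\|\tilde E'_J\Lambda^{1/2}\|$. Taking $M=E'$ in (2.12) and using the bound on $E''$ gives

$$h^2=O\big(\delta(1+z)\sqrt\lambda\,h+\lambda^2(1+z)z\big),$$

and hence $h^2=O\big(\lambda\delta^2(1+z)^2+\lambda^2(1+z)z\big)$. Lemma 2.5 gives $\lambda z^2=O(h^2)$. Dividing by $\lambda$, we obtain $z^2=O(\delta^2+\delta z+\delta z^2)$, so $z=O(\delta)$. Therefore $E=O(\delta)$ and $E''=O(\delta^2)$. Equation (2.12) now simplifies to

$$2\langle(U+E'_J)\Lambda,M_J\rangle+\langle\Lambda^2,M_N\rangle=O(\lambda\delta^2\|M\|)\qquad(M\in\mathcal M_U).\tag{2.13}$$

(a) If $k=0$, then $\mathcal M_U=\{0\}$ and $E=E''=O(\delta^2)$.

If $s=1$, then $\Lambda=\lambda$ is a scalar. For $M\in\mathcal M_U$ we have $M_B=O(\delta\|M\|)$, so (2.9) gives

$$2\langle U,M_J\rangle+\lambda M_N=O(\delta^2\|M\|).$$

Divide (2.13) by $\lambda$, subtract this relation, and take $M=E'$. The result is $\|E'_J\|^2=O(\delta^2\|E'\|)$. By (P) and $E'_B=O(\delta\|E'\|)$, we have $\|E'\|=O(\|E'_J\|)$. Hence $E=O(\delta^2)$.

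(b) Only the lower bound remains. By Lemma 2.8 there are $V\in\mathcal E^\perp$, $W\succ0$ and $M^0\in\mathcal M_0$ with $\langle VW,M^0_J\rangle\ne0$. On the curve $X(tV,t^2W)$ we have $\delta=\Theta(t)$ and $U=tV+O(t^2)$. Put $M=\pi(M^0)=M^0+O(t)$ in (2.13) and divide by $t^2$:

$$2t\langle VW,M^0_J\rangle=O(\|E'\|+t^2).$$

Since $E''=O(t^2)$, it follows that $\|E\|=\Omega(t)$.

(c) Because $X^*S^*=0$, we have $XS^*X=(X-X^*)S^*(X-X^*)$. The normal equations therefore give

$$\|E\|_X^2=-\langle XS^*X,E\rangle=O(\delta^2\|E\|).$$

On the other hand,

$$\|E\|_X^2\ge\lambda_{\min}(X)\operatorname{tr}(EXE)\ge\lambda_{\min}(X)\big(\|E_B\|^2+\|E_J\|^2-\delta\|E\|^2\big).$$

Together with (P), these prove the upper bound.

Now let $M^0$ and a unit vector $q$ satisfy (2.6), and put $\beta=q^TM^0_Nq\ne0$. By (P), this forces $s\ge2$. On the curve $X(0,tqq^T+t^\theta I)$ we thus have $\delta=\Theta(t)$ and $\lambda_{\min}(X)=\Theta(t^\theta)$. Take $M=\pi(M^0)=M^0+O(t)$. Since $M^0_Jq=0$ and $\theta\le2$,

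$$\tilde M_J\Lambda=O(t^\theta),\qquad \langle\Lambda^2,M_N\rangle=\beta t^2+O(t^{1+\theta}).$$

Equation (2.12) gives $|\beta|t^2=O(t^{1+\theta}+t^\theta\|E\|)$. As $\theta>1$, we conclude that $\|E\|=\Omega(t^{2-\theta})$. ∎

## § 3. Ranks and Unboundedness

This section shows that the integers $r,s,k$ alone often decide the behavior of the estimate. Throughout, $F$ is an arbitrary self-concordant barrier. A bilinear map is *nonsingular* if it vanishes only when one of its two arguments is zero.

**Theorem 3.1.** *Let $1\le k\le rs$, and let $\mathcal C$ be the set of $\mathcal A$ for which the problem is regular and $\bar y_F$ converges.*

(a) *$\mathcal C$ has positive measure if and only if there is a nonsingular bilinear map $R^k\times R^s\to R^r$.*

(b) *$\mathcal C$ has full measure if and only if $r\ge k+s-1$.*

*Proof.* Condition H says that the map $(w,q)\mapsto\sum w_iZ_iq$ is nonsingular. By Theorem 2.1 and Lemma 2.3, it suffices to measure the set of tuples $(Z_i)$ with this property. The set is open, by compactness of the unit spheres, which proves (a).

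The triples $((Z_i),w,q)$ with $\|w\|=\|q\|=1$ and $\sum w_iZ_iq=0$ form a manifold of dimension $krs+(k+s-2)-r$. If $r\ge k+s-1$, its projection to the space of tuples is null.

If $r\le k+s-2$, choose a tuple with $Z_1e_1=0$ such that the $k+s-2$ vectors $Z_ie_1$ $(i\ge2)$ and $Z_1e_j$ $(j\ge2)$ span $R^r$. The bilinear map then has a zero at $(e_1,e_1)$ with surjective derivative. By the implicit function theorem, all nearby tuples are singular as well. This proves (b). ∎

A nonsingular map plainly requires $r\ge\max(k,s)$. We quote two further results.

- The Hopf–Stiefel theorem [8]: if a nonsingular map $R^k\times R^s\to R^r$ exists, then $\binom ri$ is even whenever $r-k<i<s$.
- The theorem of Radon, Hurwitz and Adams [1, 2]: the largest dimension of a space of real $r\times r$ matrices whose nonzero members are all invertible is $\rho(r)=8a+2^j$. Here $r$ is $2^{4a+j}$ times an odd number, with $0\le j\le3$.

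With Theorem 3.1 they give the following.

**Corollary 3.2.** *Let $1\le k\le rs$. The estimate $\bar y_F$ fails to converge for almost every $\mathcal A$ if $r<n/2$, or if $k>r$, or if $\binom ri$ is odd for some $i$ with $r-k<i<s$. If $r=n/2$, it converges on a set of positive measure if and only if*

$$m\le r(r+1)/2+\rho(r).\tag{3.1}$$

For example, the largest admissible $k$ is $9$ when $r=s=16$, and it is $1$ when $r=s=17$.

When the rank is low, even Dikin's boundedness property fails in every neighborhood of the optimum.

**Theorem 3.3.** *Suppose that some integer $p$ with $1\le p\le r$ satisfies*

$$rp+p(p+1)/2\le k\le ps.\tag{3.2}$$

*Then for almost every $\mathcal A$, the estimate $\bar y_F$ is unbounded on the strictly feasible points of every neighborhood of $X^*$. In particular, this holds whenever $r<k\le rs$ and $n\ge3r(r+1)/2$.*

**Theorem 3.4.** *Let $n\ge3$, and let the constraints be $X_{ii}=1$ for $i=1,\dots,n$. Suppose that $X^*=xx^T$, with $x\in\{-1,1\}^n$, is optimal and has an optimal dual slack of rank $n-1$. Then the problem is regular, and $\bar y_F$ is unbounded on the strictly feasible points of every neighborhood of $X^*$.*

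Both theorems follow from one lemma.

**Lemma 3.5.** *Let the problem be regular, and let $1\le p\le\min(r,s)$. Assume that*

(i) *no nonzero $Z\in\mathcal E$ has its first $p$ rows equal to zero;*

(ii) *on some subspace of dimension $r+p$ that contains the range of $X^*$, every quadratic form is the restriction of a member of $\mathcal M$.*

*Then $\limsup_{X\to X^*}\|\bar y_F\|=\infty$.*

*Proof.* We first find a $Q_0$ with $\mathcal S(Q_0)=\emptyset$. Let $\mathcal G$ be obtained from $\mathcal E$ by setting the last $r-p$ rows of each matrix to zero. By (i) and (P), $\dim\mathcal G=k$ and the pairing $\langle M_J,Z\rangle$ on $\mathcal M_0\times\mathcal G$ is nondegenerate. So there is a homogeneous quadratic map $f:\mathcal G\to\mathcal G$ with

$$\langle M_J,f(Z)\rangle=\langle M_N,Z^TZ\rangle\qquad(M\in\mathcal M_0).\tag{3.3}$$

There are $Z\ne0$ and $\gamma\in R$ with $f(Z)=\gamma Z$. This is a known property of real quadratic maps [9], and we recall the argument. Note that $k\ge2$ by (ii). If no such $Z$ existed, $f/\|f\|$ would be a smooth self-map of the unit sphere of $\mathcal G$. Normalizing the segment from $Z$ to $f(Z)$ would make it homotopic to the identity, so its degree modulo 2 would be one [10]. But the map is even, so the preimages of a regular value come in pairs, a contradiction.

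Since $Z$ has rank at most $p$, we can choose an $s\times p$ matrix $Q_0$ with orthonormal columns and $Z=ZQ_0Q_0^T$. Suppose that $S^*+M\in\mathcal S(Q_0)$. Then $M\in\mathcal M_0$, $M_JQ_0=0$ and $Q_0^TM_NQ_0=-I$. The left side of (3.3) is then zero, while the right side is $-\|Z\|^2$. Hence $\mathcal S(Q_0)=\emptyset$.

Next, for an arbitrary $s\times p$ matrix $Q$, consider the map

$$M\mapsto(M_B,\ M_JQ,\ Q^TM_NQ)$$

from $\mathcal M$ to $\mathbb S^r\times R^{r\times p}\times\mathbb S^p$. Its surjectivity is the nonvanishing of a polynomial in $Q$, and by (ii) this polynomial is not identically zero. So the map is onto for a sequence $Q_j\to Q_0$. Replacing $Q_j$ by $Q_j(Q_j^TQ_j)^{-1/2}$, we may assume that the columns are orthonormal.

Each $\mathcal S(Q_j)$ is then nonempty. The numbers $d_j=\min\{\|S\|:S\in\mathcal S(Q_j)\}$ tend to infinity, since a bounded subsequence of minimizers would have a limit point in $\mathcal S(Q_0)$. By Lemma 2.6, $\limsup_{X\to X^*}\|\bar S_F\|\ge d_j$ for every $j$. ∎

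**Proof of Theorem 3.3.** The inequalities (3.2) imply $s>r$. Use the coordinates of Lemma 2.3. Hypothesis (i) asks that $k$ matrices of size $p\times s$ be independent, which holds almost everywhere since $k\le ps$.

Let $Q$ consist of the first $p$ unit vectors. Hypothesis (ii) holds if the $k$ pairs $(Z_iQ,Q^TN_iQ)$ span $R^{r\times p}\times\mathbb S^p$. By the left inequality in (3.2), this too holds almost everywhere.

Finally, $n\ge3r(r+1)/2$ means that $s\ge r^2+r(r+1)/2$. For $r<k\le s$ take $p=1$, and for $s<k\le rs$ take $p=r$. ∎

**Proof of Theorem 3.4.** In the original coordinates, $\mathcal M$ is the space of diagonal matrices. Condition (P) holds because $\operatorname{diag}(y)x=0$ implies $y=0$. Condition (D) holds because $x^T\operatorname{diag}(y)x=\sum y_i$.

Take $p=r=1$, so that (i) is trivial. Let $q$ have entries $q_i=ix_i$. The restriction of $\operatorname{diag}(y)$ to the span of $x$ and $q$ has entries $\sum y_i$, $\sum iy_i$ and $\sum i^2y_i$. For $n\ge3$ these are independent linear forms, which gives (ii). ∎

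## § 4. The Best Order of a Linear Estimate

One may hope to recover second order by choosing weights that do not come from a barrier. This section shows that in general this is impossible.

Fix $\mathcal A$ and $b$. A *linear estimate* assigns to each strictly feasible $X$ a linear map $L_X:\mathbb S^n\to R^m$, and estimates the dual solution $y^*(C)$ by $L_XC$. The map may depend on $\mathcal A$, $b$ and $X$ in any way, even discontinuously. Every weighted least-squares estimate whose weights do not depend on $C$ is of this kind. The order at a cost $C$ is defined as in Section 2, with constants that may depend on $C$. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, such a set contains no ball.

**Theorem 4.1.** *Let the problem be regular. The given cost has an open neighborhood $\mathcal O$, in which all problems are regular with the same ranks, such that every linear estimate has the following properties.*

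(a) *If $\mathcal E$ is not split, the costs in $\mathcal O$ at which the estimate has an order greater than one form a meagre set.*

(b) *If $k<rs$, the costs in $\mathcal O$ at which it has an order greater than two form a meagre set.*

**Theorem 4.2.** *For almost every $\mathcal A$, the best order that a linear estimate can have at all costs in a neighborhood of the given one is as follows.*

| Case | Best order |
|---|---|
| $0<k<rs$ and $s\ge2$ | $1$ |
| $k=0$, or $s=1$ and $k<r$ | $2$, attained by $\bar y$ |
| $k=rs$ | the error can be made zero |

The proofs need the derivative of the solution with respect to the cost. Differentiability under these hypotheses is known [13]. We derive the formula in our coordinates.

**Lemma 4.3.** *Near the given cost, the problems are regular with the same ranks, $X^*(C)$ and $y^*(C)$ are smooth, and the normalization (2.2) can be chosen so that $\mathcal E$ varies continuously. For $W\succ0$ and $V\in\mathcal E^\perp$, put*

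$$C_W=C+\begin{bmatrix}0&0\\0&W-I\end{bmatrix},\qquad G=-\begin{bmatrix}0&V\\V^T&0\end{bmatrix}.\tag{4.1}$$

*The cost $C_W$ has the same solutions $X^*,y^*$ as $C$. Their derivatives $\dot X,\dot y$ at $C_W$ in the direction $G$ satisfy*

$$\dot M:=-\mathcal A^*\dot y\in\mathcal M_0,\qquad \dot X_J\in\mathcal E^\perp,\qquad \dot M_J+\dot X_JW=V.\tag{4.2}$$

*Proof.* The slack of $y^*$ for $C_W$ is $\operatorname{diag}(0,W)$, so $X^*$ and $y^*$ remain optimal. For a cost $C'$ near $C_W$, put $S=C'-\mathcal A^*y$. Consider the square system in $(P,U,y)$ formed by (2.9) with $\Lambda=0$ and by the equations $\tilde S_B=0$, $\tilde S_J=0$. For an arbitrary direction $G$ of the cost, its linearization is

$$\langle M_B,\dot P\rangle+2\langle M_J,\dot U\rangle=0\quad(M\in\mathcal M),\qquad G_B+\dot M_B=0,\qquad G_J+\dot M_J+\dot UW=0.$$

The first equation gives $\dot U\in\mathcal E^\perp$. If $G=0$, then $\dot M_J\in\mathcal E$, so $\langle\dot UW,\dot U\rangle=0$ and $\dot U=0$. Conditions (P) and (D) then give $\dot M=0$ and $\dot P=0$. The implicit function theorem therefore applies.

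The solution has $P\succ0$ and $\tilde S=\operatorname{diag}(0,S_N)$ with $S_N\succ0$, so it is optimal and strictly complementary. The congruence $K=\operatorname{diag}(P^{-1/2},S_N^{1/2})T^{-1}$ normalizes it. For $W=I$, this matrix depends continuously on $C'$ and equals $I$ at $C'=C$. Hence (P) and (D) persist, and $\mathcal E$ varies continuously.

Finally, $\dot X_J=\dot U$, and the choice of $G$ in (4.1) gives (4.2). ∎

**Proof of Theorem 4.1.** Take $\mathcal O$ from Lemma 4.3. The split subspaces of dimension $k$ form a closed set, so in case (a) we may assume that $\mathcal E$ is not split for any cost in $\mathcal O$.

Let $\omega=1$ in case (a) and $\omega=2$ in case (b). For $j=1,2,\dots$, let $\mathcal O_j$ consist of the costs $C\in\mathcal O$ such that

$$\|L_XC-y^*(C)\|\le j\,\|X-X^*(C)\|^{\omega+1/j}\tag{4.3}$$

for all strictly feasible $X$ with $\|X-X^*(C)\|<1/j$. Every cost at which the order exceeds $\omega$ belongs to some $\mathcal O_j$. For each fixed $X$, the costs that violate this requirement form an open set, so $\mathcal O_j$ is closed in $\mathcal O$. It remains to show that it has no interior point.

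Suppose that $C$ is an interior point, and normalize at $C$. This affects only the constants in the requirement (4.3). By Lemma 2.4 there are strictly feasible points $X_t=X^*(C)+O(t)$. For $W=I$, formula (4.2) and condition (P) give

$$\dot y=0,\qquad \dot X_J=V.\tag{4.4}$$

(a) By Lemma 2.8(a), choose $V\in\mathcal E^\perp$ and $W\succ0$ with $VW^{-1}\notin\mathcal E^\perp$, taking $W$ so close to $I$ that $C_W$ is interior to $\mathcal O_j$. The derivative $\dot y$ at $C_W$ is nonzero, since otherwise (4.2) would give $VW^{-1}=\dot X_J\in\mathcal E^\perp$. With (4.4) it follows that

$$\big\|y^*(C_W+tG)-y^*(C_W)-y^*(C+tG)+y^*(C)\big\|=\Theta(t).\tag{4.5}$$

The same alternating sum of the four costs is zero, and hence so is the alternating sum of their images under $L_{X_t}$. All four primal solutions are within $O(t)$ of $X_t$. So (4.3) bounds the left side of (4.5) by $O(t^{1+1/j})$, a contradiction.

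(b) Since $k<rs$, we can choose $0\ne V\in\mathcal E^\perp$. The optimal value $\varphi(t)=b^Ty^*(C+tG)$ satisfies $\varphi'(t)=\langle G,X^*(C+tG)\rangle$. By (4.4), $\varphi''(0)=-2\|V\|^2\ne0$. Therefore

$$\|y^*(C+tG)-2y^*(C)+y^*(C-tG)\|=\Omega(t^2).$$

Linearity of $L_{X_t}$ and (4.3) bound the same quantity by $O(t^{2+1/j})$, again a contradiction. ∎

**Proof of Theorem 4.2.** The orders in the first two rows cannot be exceeded, by Theorem 4.1 and Lemma 2.8(c). The second is attained by Theorem 2.2(a).

Order one is attained by minimizing the complementarity residual, a standard device (compare [4]):

$$\hat y=\arg\min_y\|X(C-\mathcal A^*y)\|.$$

This estimate is linear in $C$. With $\hat E=\mathcal A^*(y^*-\hat y)$, the matrix $-X\hat E$ is an orthogonal projection of $XS^*=(X-X^*)S^*$, so $\|X\hat E\|=O(\delta)$. Condition (P) gives $\|\hat E\|=O(\|X\hat E\|)$ for small $\delta$. Thus $\hat y-y^*=O(\delta)$.

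Finally, let $k=rs$. By (P) and a count of dimensions, the equations

$$(\mathcal A^*y)_B=C'_B,\qquad(\mathcal A^*y)_J=C'_J\tag{4.6}$$

have a unique solution $y$ for every cost $C'$, and it is linear in $C'$. For $C'$ near $C$ its slack is $\operatorname{diag}(0,W)$ with $W\succ0$. Hence $y=y^*(C')$, and this linear map, used for every $X$, has zero error. ∎

Equation (4.6) is the counterpart of obtaining the dual solution from the optimal basis, as in [16]. By Theorem 4.1(b), a regular problem admits such an exact linear formula for all nearby costs only when $k=rs$.
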